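\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\UU}{\mathtt{U}}
\newcommand{\LL}{\mathtt{L}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{The Zero-Error Capacity Region of Noiseless Two-Way Communication with Energy Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the energy of a signal can be stored by its recipient and spent again, every transmission affects who is able to talk next. Popovski and Simeone modeled this effect by a noiseless two-way channel in which two nodes share $\UU$ energy units, no unit is ever lost, and each ``1'' moves one unit across the channel. They defined the capacity region by requiring exact decoding with fixed-length adaptive codes, and they gave inner and outer bounds. In this paper, that zero-error region is determined for every $\UU$, also when a symbol may carry any number of units up to a peak value $\LL$. The formula is single-letter: it averages the two input entropies over the energy states that would result if the inputs were as negatively dependent as possible. For on-off signaling ($\LL=1$), the sum-capacity is $2\log_2(2\cos\frac{\pi}{\UU+3})$. In this case the known inner bound, whose proof gives vanishing average error, is shown to fail under zero error for every $\UU\geq2$. As $\UU\to\infty$, the on-off sum-capacity falls short of two bits by four times as much under zero error as under vanishing error.
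\end{abstract}

\section{Introduction}

A node that powers its transmitter with the signals it receives can speak only if its counterpart has spoken before. The data sent in one direction then limit the data that can be sent in the other. Popovski and Simeone \cite{PS} isolated this effect in a simple version of Shannon's two-way channel \cite{Shannon61}. Two nodes own $\UU$ energy units in total and are connected by noiseless binary links. A ``0'' is free, while a ``1'' hands one unit to the other node. A node with an empty battery can only send ``0''.

Since nothing in this system is random, it is natural to ask, as \cite{PS} does, that every pair of messages be decoded exactly by a fixed deadline. To see what this entails, let $\UU=2$ and suppose that each node holds one unit. If the nodes send the same symbol, both can transmit again. If they send different symbols, one of them is silenced. For typical messages, the two events occur as often as they would for independent symbols. A zero-error code, however, must also serve those pairs of messages whose symbols disagree as often as they can. We show that this worst case determines the capacity region.

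\subsection{Contributions and Related Work}

We consider the noiseless and lossless model of \cite{PS}, extended so that a symbol may carry up to $\LL$ units. The original model is the case $\LL=1$. Our results are as follows.
\begin{itemize}
\item For all $\UU,\LL\geq1$, we give a single-letter formula for the zero-error capacity region (Theorem~\ref{thm:main}).
\item For $\LL=1$, we reduce its boundary to a scalar recursion, and we find the sum-capacity in closed form (Proposition~\ref{prop:binary}).
\item For $\LL=1$ and $\UU\geq2$, we show that zero error strictly lowers the largest weighted sum-rate for all positive weights, and we quantify the sum-rate loss for large $\UU$ (Proposition~\ref{prop:gap}).
\end{itemize}

The closest results are the inner and outer bounds of \cite[Props.~1 and 2]{PS}, which use independent and arbitrarily dependent inputs, respectively. They are extended to noisy links in \cite{PFS} and reviewed in \cite{survey}. The inner bound is proved by random coding, and thus for vanishing average error. Our third result shows that, for $\UU\geq2$, it does not hold under the zero-error definition of \cite[Sec.~II]{PS}. (The journal version \cite{PFS} asks only for reliable communication.)

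Several ideas below come from earlier work. Zero-error coding by repeated splitting of the message set is due to Shannon \cite{Shannon56}. Zhao and Permuter \cite{ZP} combined it with a max-min Bellman equation for finite-state channels with one sender, and our converse follows the same pattern. Describing a two-way code as a subdivision of the unit square goes back to Schalkwijk \cite{Schalkwijk}. Dueck showed that multiuser capacity regions can depend on the error criterion \cite{Dueck78}, and a worst case over joint input distributions appears in his zero-error feedback region for a class of memoryless multiple-access channels \cite{Dueck85}. Non-adaptive zero-error codes for memoryless two-way channels are studied in \cite{GS}. To control two rates at once we use Blackwell's idea of approachability \cite{Blackwell}, which was extended to Markov models in \cite{SS}, and we implement it with exponential weights \cite{FS}.

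The new step is to solve the resulting game. We prove that its value function is concave in the battery level, by means of an entropy inequality of Gozlan, Roberto, Samson and Tetali \cite{GRST}. One explicit rule for coupling the inputs is then the worst in all states and for all weights, and the minimization disappears from the formula.

\emph{Notation}: $[m,n]$ is the set of integers from $m$ to $n$, and $\log$ is in base two. $H(\cdot)$ is the entropy of a random variable or of a probability mass function (pmf). A pmf on $\{0,1\}$ is identified with the probability of ``1''.

\section{System Model}
\label{sec:model}

Fix integers $\UU,\LL\geq1$. In state $u\in[0,\UU]$, Node~1 holds $u$ energy units and Node~2 holds $\UU-u$. Let $\mathcal{X}_u=[0,\min\{u,\LL\}]$. If the state at channel use (c.u.) $i$ is $u_i$, Node~1 sends $x_i\in\mathcal{X}_{u_i}$ and Node~2 simultaneously sends $y_i\in\mathcal{X}_{\UU-u_i}$. Each node receives the other's symbol without noise, and
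\begin{equation}
u_{i+1}=u_i-x_i+y_i .
\end{equation}
Both nodes know $u_1$. After $i$ channel uses, both therefore know the \emph{transcript} $(x^i,y^i)$ and the state.

In an $(n,K_1,K_2)$ code, Node~$j$ has a message $m_j\in[1,K_j]$. Each of its $n$ symbols is a function of $m_j$, of $u_1$ and of the symbols received so far. At the end, it estimates the other message from $m_j$, $u_1$ and all received symbols. The code is \emph{zero-error} if both estimates are correct for all $m_1$, $m_2$ and $u_1$.

A pair $(R_1,R_2)$ of nonnegative rates is achievable if zero-error $(n,\lceil2^{nR_1}\rceil,\lceil2^{nR_2}\rceil)$ codes exist for all large $n$. The closure of the set of achievable pairs is the capacity region $\mathcal{C}(\UU,\LL)$. The region $\mathcal{C}(\UU)$ of \cite{PS} is $\mathcal{C}(\UU,1)$.

\section{Achievable Rates}

We first illustrate the strategy on the smallest system in which both nodes can be active at once. We then state the general result.

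\subsection{Two Energy Units and On-Off Signaling}

\subsubsection{Uncoded Transmission}
Let $\UU=2$, $\LL=1$ and $u_1=1$. Suppose that each node sends the next of its $m$ message bits whenever it has energy. For typical messages, this yields a sum-rate of $3/2$ bits/c.u. Now let Node~1 have only ones to send, and Node~2 only zeros. Node~1 delivers a single bit in the first $m$ channel uses, so at least $2m-1$ are needed. The guaranteed sum-rate is thus at most $1$ bit/c.u.

\subsubsection{Interval Splitting}
Represent each message by a point of the unit interval. At every channel use, each node cuts its current interval into one piece per available symbol, announces the piece that contains its point, and keeps that piece. Let $\tau=(1+\sqrt5)/2$. Assign to ``1'' the fraction $\tau^{-2}$ if the node holds one unit, and $\tau^{-1}$ if it holds two.

The product of the two lengths then shrinks by a factor of at least $\tau^2$ when the state is unchanged. It shrinks by $\tau^3$ when the middle state is left, and by $\tau$ when that state is entered. Hence, on every transcript, it decays at a rate of at least $2\log\tau\approx1.388$ bits/c.u.

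This will turn out to be the sum-capacity. The rule above is not yet a code, however, since decoding requires \emph{each} interval to be short. The nodes must therefore revise the fractions as they go, in favor of whichever node is behind schedule.

\subsection{The General Case}

Given pmfs $p$ and $q$ on finite sets of integers, let $W$ be uniform on $(0,1)$. Realize $X\sim p$ as a nondecreasing function of $W$, and $Y\sim q$ as a nonincreasing function of $W$. The joint pmf $\psi_{p,q}$ of $(X,Y)$ is the \emph{antithetic coupling} of $p$ and $q$. It is determined by $(p,q)$ and is continuous in $(p,q)$.

A \emph{policy} consists of pmfs $p_u$ on $\mathcal{X}_u$ and $q_u$ on $\mathcal{X}_{\UU-u}$, for $u\in[0,\UU]$. Let $\mathcal{R}(\UU,\LL)$ be the convex hull of all nonnegative pairs with
\begin{equation}
R_1\leq\sum_{u=0}^{\UU}\mu_uH(p_u),\qquad
R_2\leq\sum_{u=0}^{\UU}\mu_uH(q_u),
\label{eq:rates}
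\end{equation}
for some policy and some pmf $\mu$ on $[0,\UU]$ that satisfies
\begin{equation}
\mu_v=\sum_{u,x,y:\;u-x+y=v}\mu_u\,\psi_{p_u,q_u}(x,y),\quad v\in[0,\UU].
\label{eq:balance}
\end{equation}
By continuity, $\mathcal{R}(\UU,\LL)$ is compact. For $\LL=1$ we have $p_0=q_{\UU}=0$, and (\ref{eq:balance}) says that, for $u\in[0,\UU-1]$,
\begin{equation}
\mu_u\min\{1-p_u,q_u\}=\mu_{u+1}\min\{p_{u+1},1-q_{u+1}\}.
\label{eq:minbalance}
\end{equation}
For weights $\lambda=(\lambda_1,\lambda_2)$, which are always taken to be strictly positive, define
\begin{equation}
g(\lambda)=\max_{(R_1,R_2)\in\mathcal{R}(\UU,\LL)}(\lambda_1R_1+\lambda_2R_2).
\end{equation}

\begin{prop}
\label{prop:ach}
Fix $\UU,\LL\geq1$. There is a sequence $\Delta_n=O(n^{2/3}\log n)$ such that, for every $(R_1,R_2)\in\mathcal{R}(\UU,\LL)$ and every $n\geq2\LL$, a zero-error $(n,K_1,K_2)$ code exists with
\begin{equation}
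K_j=\max\{1,\lfloor2^{nR_j-\Delta_n}\rfloor\},\quad j=1,2.
\label{eq:sizes}
\end{equation}
In particular, $\mathcal{R}(\UU,\LL)\subseteq\mathcal{C}(\UU,\LL)$.
\end{prop}

\noindent The code is deterministic. For each $\lambda$, we construct a splitting policy under which the $\lambda$-weighted number of resolved bits grows at rate at least $g(\lambda)$ on every transcript. Transmission is divided into blocks. Before each block, both nodes compute from the transcript how far each of them lags behind its target rate, and they select $\lambda$ accordingly. The details are in Appendix~\ref{app:ach}, which builds on the lemmas of Appendix~\ref{app:lemmas}.

\section{Outer Bound and Capacity Region}

We now show that no zero-error code can do better.

\begin{prop}
\label{prop:conv}
Every zero-error $(n,K_1,K_2)$ code satisfies
\begin{equation}
\lambda_1\log K_1+\lambda_2\log K_2\leq n\,g(\lambda)+\UU\log(\LL+1)
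\end{equation}
for all positive weights with $\lambda_1+\lambda_2=1$.
\end{prop}

\noindent The reason is the following. At any time, the code fixes the fractions $p(x)$ and $q(y)$ of the remaining messages that are mapped to each symbol. It must then succeed for every combination of these symbols. An adversary who chooses the messages may thus couple $p$ and $q$ at will. Dependence between the inputs helps the nodes in the outer bound of \cite{PS}, whereas here it works against them. The proof is in Appendix~\ref{app:conv}.

The set $\mathcal{R}(\UU,\LL)$ is compact and convex, and it is closed under lowering either rate. It therefore consists of the nonnegative pairs with $\lambda_1R_1+\lambda_2R_2\leq g(\lambda)$ for all positive weights. Propositions~\ref{prop:ach} and \ref{prop:conv} thus give our main result.

\begin{thm}
\label{thm:main}
For all $\UU,\LL\geq1$, the zero-error capacity region of the system of Sec.~\ref{sec:model} is
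\begin{equation}
\mathcal{C}(\UU,\LL)=\mathcal{R}(\UU,\LL).
\end{equation}
\end{thm}

\section{On-Off Signaling}

In this section we evaluate the region for the model of \cite{PS}, that is, for $\LL=1$. Write $F_j(d)=\lambda_j\log(1+2^{d/\lambda_j})$.

\begin{prop}
\label{prop:binary}
Let $\LL=1$ and $\UU\geq1$. Then $g(\lambda)$ is the only number $g$ for which there exist $\delta_1\geq\dots\geq\delta_{\UU}$ with
\begin{align}
g&=F_2(\delta_1)=F_1(-\delta_{\UU}),\label{eq:ends}\\
g&=\max\{F_1(-\delta_u)+F_2(\delta_{u+1}),\nonumber\\
&\qquad\qquad F_2(-\delta_u)+F_1(\delta_{u+1})\}\label{eq:middle}
\end{align}
for all $u\in[1,\UU-1]$. The zero-error sum-capacity is
\begin{equation}
S_0(\UU)=2\log\Big(2\cos\frac{\pi}{\UU+3}\Big),
\label{eq:sumcap}
\end{equation}
and it is attained with $R_1=R_2$.
\end{prop}

\noindent The proof is in Appendix~\ref{app:binary}.

We next compare with the inner bound of \cite[Prop.~1]{PS}, which we call $\mathcal{I}(\UU)$. In our notation, it consists of the pairs (\ref{eq:rates}) for which $p_0=q_{\UU}=0$, all other $p_u,q_u$ lie in $(0,1)$, and (\ref{eq:minbalance}) is replaced by
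\begin{equation}
\mu_u(1-p_u)q_u=\mu_{u+1}\,p_{u+1}(1-q_{u+1}).
\label{eq:prodbalance}
\end{equation}
Thus, the zero-error formula has minima where the earlier one has products. It is proved in \cite[App.~A]{PS} that $\mathcal{I}(\UU)$ lies in the capacity region for uniform messages and vanishing average error probability. Let $S_{\mathrm{av}}(\UU)$ be the sum-capacity under that criterion.

\begin{prop}
\label{prop:gap}
Let $\LL=1$.

(i) For every $\UU\geq2$ and all positive weights, some pair in $\mathcal{I}(\UU)$ has $\lambda_1R_1+\lambda_2R_2>g(\lambda)$. In particular, $\mathcal{I}(\UU)\not\subseteq\mathcal{C}(\UU,1)$.

(ii) As $\UU\to\infty$,
\begin{align}
2-S_0(\UU)&=\frac{\pi^2}{\UU^2\ln2}+O(\UU^{-3}),\label{eq:asym0}\\
2-S_{\mathrm{av}}(\UU)&=\frac{\pi^2}{4\UU^2\ln2}+O(\UU^{-3}).\label{eq:asymav}
\end{align}
\end{prop}

\noindent Part (ii) has a simple reading in terms of energy. To come within $\epsilon$ of the unconstrained sum-rate of $2$ bits/c.u., a zero-error system needs twice as many energy units as a system with vanishing error, in the limit $\epsilon\to0$. The proof is in Appendix~\ref{app:gap}.

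\section{Numerical Results}

Table~\ref{tab:rates} lists $S_0(\UU)$ next to two benchmarks for $\LL=1$. The first is the sum-rate $2-1/\UU$ obtained in $\mathcal{I}(\UU)$ with equiprobable symbols. The second is the growth rate
\begin{equation}
\bar S(\UU)=2\log\Big(2\cos\frac{\pi}{2\UU+2}\Big)
\label{eq:count}
\end{equation}
of the number of feasible transcripts (see Appendix~\ref{app:gap}). This is also the largest entropy rate of a Markov source of such transcripts, and hence the largest value of the sum-rate expression in \cite[Prop.~2]{PS}. For $\UU=1$ only one node is active at a time, and the three values agree. For $2\leq\UU\leq6$, even unoptimized random codes exceed the zero-error sum-capacity.

\begin{table}[t]
\caption{Sum-rates in bits/c.u. for on-off signaling}
\label{tab:rates}
\centering
\begin{tabular}{c|ccc}
$\UU$ & $S_0(\UU)$ & $2-1/\UU$ & $\bar S(\UU)$\\ \hline
1 & 1.000 & 1.000 & 1.000\\
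2 & 1.388 & 1.500 & 1.585\\
3 & 1.585 & 1.667 & 1.772\\
4 & 1.699 & 1.750 & 1.855\\
5 & 1.772 & 1.800 & 1.900\\
6 & 1.821 & 1.833 & 1.927\\
8 & 1.881 & 1.875 & 1.956\\
16 & 1.960 & 1.938 & 1.988
\end{tabular}
\end{table}

\section{Conclusion}

When a fixed amount of energy circulates between two nodes over noiseless links, the rates that can be guaranteed for all messages are governed by the most unbalanced energy flow compatible with the input distributions. This gives the zero-error capacity region for any number of units and any peak value, as well as a closed-form sum-capacity for on-off signaling. We have not determined the best order of the term $\Delta_n$, nor the error exponent at rates that are achievable only with vanishing error.

\appendices

\section{A Bellman Equation}
\label{app:lemmas}

Fix positive weights $\lambda$. For $V:[0,\UU]\to\mathbb{R}$, define
\begin{multline}
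(TV)(u)=\max_{p,q}\big\{\lambda_1H(p)+\lambda_2H(q)\\
+\EE[V(u-X+Y)]\big\},
\label{eq:T}
\end{multline}
where $p$ and $q$ are pmfs on $\mathcal{X}_u$ and $\mathcal{X}_{\UU-u}$, and $(X,Y)\sim\psi_{p,q}$. The maximum exists by continuity. We call $V$ concave if $V(u)-V(u-1)$ is nonincreasing in $u$.

We use the following inequality \cite[Thm.~8]{GRST}. Let $A'$ and $A''$ be integer random variables with finite support that are nondecreasing functions of the same uniform variable. Let $A^-$ and $A^+$ be the floor and the ceiling of $(A'+A'')/2$. Then
\begin{equation}
H(A^-)+H(A^+)\geq H(A')+H(A'').
\label{eq:grst}
\end{equation}
For $\LL=1$ only binary variables occur. Then (\ref{eq:grst}) is immediate, since $(A^-,A^+)$ coincides with $(A',A'')$ or with $(A'',A')$.

\begin{lem}
\label{lem:concave}
If $V$ is concave, so is $TV$.
\end{lem}

\begin{proof}
Let $u\in[1,\UU-1]$. Let $(X',Y')$ and $(X'',Y'')$ attain the maximum in (\ref{eq:T}) at $u-1$ and $u+1$, respectively, and realize both pairs with the same $W$. Let $X^-,X^+$ be the floor and the ceiling of $(X'+X'')/2$, and define $Y^-,Y^+$ likewise.

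Since $X'+X''\leq2\min\{u,\LL\}$, we have $X^\pm\in\mathcal{X}_u$. Similarly, $Y^\pm\in\mathcal{X}_{\UU-u}$. Moreover, $X^\pm$ are nondecreasing and $Y^\pm$ are nonincreasing in $W$. Hence $(X^-,Y^-)$ and $(X^+,Y^+)$ are both antithetic pairs that are feasible in (\ref{eq:T}) at $u$.

Consider the next states $S'=u-1-X'+Y'$, $S''=u+1-X''+Y''$ and $S^\pm=u-X^\pm+Y^\pm$. They satisfy $S^-+S^+=S'+S''$. Also $|S^+-S^-|\leq1$, because $X^+-X^-$ and $Y^+-Y^-$ lie in $\{0,1\}$. Concavity gives
\[
V(S^-)+V(S^+)\geq V(S')+V(S'').
\]
Take expectations. Add $\lambda_1$ times (\ref{eq:grst}) for $X',X''$, and $\lambda_2$ times (\ref{eq:grst}) for $Y',Y''$, which are nondecreasing in $1-W$. It follows that $2(TV)(u)\geq(TV)(u-1)+(TV)(u+1)$.
\end{proof}

\begin{lem}
\label{lem:bellman}
(a) If $TV=V+g$ for some function $V$ and constant $g$, then $g=g(\lambda)$.

(b) This equation has a concave solution $V$ whose increments are bounded in absolute value by $B=(\lambda_1+\lambda_2)\log(\LL+1)$.
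\end{lem}

\begin{proof}
(a) For any policy and any $u$, with $(X,Y)\sim\psi_{p_u,q_u}$,
\[
\lambda_1H(p_u)+\lambda_2H(q_u)+\EE[V(u-X+Y)]\leq V(u)+g.
\]
Average over a pmf $\mu$ that satisfies (\ref{eq:balance}). The terms in $V$ cancel, and so $g(\lambda)\leq g$. Equality is obtained with a policy that attains the maximum in (\ref{eq:T}) at every $u$, together with any stationary pmf of its finite Markov chain.

(b) For $0<\gamma<1$, the map $V\mapsto T(\gamma V)$ is a contraction in the maximum norm. By Lemma~\ref{lem:concave}, it preserves the closed set of concave functions with $0\leq V\leq B/(1-\gamma)$. It thus has a fixed point $V_\gamma$ in that set.

If $u,v\in[0,\UU]$ and $|u-v|=1$, then $v$ can be reached from $u$ with deterministic inputs. Hence $V_\gamma(u)\geq\gamma V_\gamma(v)$, and
\[
V_\gamma(v)-V_\gamma(u)\leq(1-\gamma)V_\gamma(v)\leq B.
\]
Therefore $\tilde V_\gamma=V_\gamma-V_\gamma(0)$ and $g_\gamma=(1-\gamma)V_\gamma(0)$ are bounded uniformly in $\gamma$. They satisfy $T(\gamma\tilde V_\gamma)=\tilde V_\gamma+g_\gamma$. Let $\gamma\to1$ along a sequence on which both converge. Since $T$ is continuous, the limit has the required properties.
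\end{proof}

The next lemma passes from averages to individual pairs of symbols. For $p(x)q(y)>0$, put
\[
J_{p,q}(x,y)=\lambda_1\log\frac1{p(x)}+\lambda_2\log\frac1{q(y)}+V(u-x+y).
\]

\begin{lem}
\label{lem:path}
Fix $u\in[0,\UU]$ and a function $V$.

(a) For all pmfs $p$ on $\mathcal{X}_u$ and $q$ on $\mathcal{X}_{\UU-u}$, there is a pair $(x,y)$ with $p(x)q(y)>0$ and $J_{p,q}(x,y)\leq(TV)(u)$.

(b) If $V$ is concave, there are strictly positive pmfs $p$ and $q$ on these sets such that $J_{p,q}(x,y)\geq(TV)(u)$ for all $(x,y)$.
\end{lem}

\begin{proof}
(a) The mean of $J_{p,q}$ under $\psi_{p,q}$ is the expression maximized in (\ref{eq:T}).

(b) We use the dual variables of the classical corner rule for Monge transportation problems \cite{Hoffman}. Let $\bar x=\min\{u,\LL\}$, $\bar y=\min\{\UU-u,\LL\}$ and $s=u-\bar x$. The numbers
\[
d_k=V(s+k)-V(s+k-1),\quad k\in[1,\bar x+\bar y],
\]
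are nonincreasing. A \emph{staircase} is a path from $(\bar x,0)$ to $(0,\bar y)$ in which each step either lowers $x$ by one or raises $y$ by one.

Given a staircase, set $a(\bar x)=V(s)$ and $b(0)=0$. If step $k$ goes from $x$ to $x-1$, set $a(x-1)=a(x)+d_k$. If it goes from $y$ to $y+1$, set $b(y+1)=b(y)+d_k$. For any $(x,y)$, the quantity $a(x)+b(y)-V(s)$ is a sum of $\bar x-x+y$ of the $d_k$, with distinct indices. Such a sum is largest when the indices are the first $\bar x-x+y$, as they are for points of the staircase. Hence
\begin{equation}
a(x)+b(y)\leq V(u-x+y),
\label{eq:dual}
\end{equation}
with equality on the staircase.

Define $p(x)=2^{a(x)/\lambda_1}/Z_1$ and $q(y)=2^{b(y)/\lambda_2}/Z_2$, where $Z_1$ and $Z_2$ are normalizing constants, and let
\[
\Gamma=\lambda_1\log Z_1+\lambda_2\log Z_2 .
\]
By (\ref{eq:dual}), we have $J_{p,q}(x,y)\geq\Gamma$ for all $(x,y)$. Part (a) then shows that $\Gamma\leq(TV)(u)$ for every staircase.

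Now let $(p^*,q^*)$ attain the maximum in (\ref{eq:T}), with $(X,Y)\sim\psi_{p^*,q^*}$. As $W$ decreases, $X$ can only fall and $Y$ can only rise. So the support of $(X,Y)$ lies on some staircase. For that staircase,
\begin{align*}
(TV)(u)&=\lambda_1H(p^*)+\EE[a(X)]+\lambda_2H(q^*)+\EE[b(Y)]\\
&=\Gamma-\lambda_1D(p^*\|p)-\lambda_2D(q^*\|q)\leq\Gamma,
\end{align*}
where $D$ is relative entropy. This proves (b). It also proves that, for concave $V$,
\begin{equation}
(TV)(u)=\max_{\text{staircases}}\Gamma,
\label{eq:stair}
\end{equation}
which we use in Appendix~\ref{app:binary}.
\end{proof}

Lemmas~\ref{lem:bellman} and \ref{lem:path}(b) provide, for each $\lambda$, a concave $V$ with increments at most $B$ in absolute value, and a policy of strictly positive pmfs, such that
\begin{multline}
\lambda_1\log\frac1{p_u(x)}+\lambda_2\log\frac1{q_u(y)}\\
\geq g(\lambda)+V(u)-V(u-x+y)
\label{eq:key}
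\end{multline}
for all $u$, all $x\in\mathcal{X}_u$ and all $y\in\mathcal{X}_{\UU-u}$. We fix one such policy and call it the \emph{$\lambda$-policy}.

\section{Proof of Proposition \ref{prop:ach}}
\label{app:ach}

Throughout this appendix, $\lambda_1+\lambda_2=1$. Set
\begin{gather*}
k=\lceil n^{1/3}\rceil,\quad N=\lceil n/k\rceil,\quad G=k\log n,\\
\eta=\frac1{G\sqrt N},\quad c=\UU\log(\LL+1)+2\LL,
\end{gather*}
and $\Delta_n=Nc+2G\sqrt N=O(n^{2/3}\log n)$.

\subsubsection{Code construction}
We first prune the policies, so that a single symbol cannot resolve too many bits. In each pmf of the $\lambda$-policy, set the entries below $1/n$ to zero and renormalize. Call the results $\tilde p_u$ and $\tilde q_u$.

Since $n\geq\LL+1$, the largest entry survives, and the removed mass is at most $\LL/n\leq1/2$. Each surviving entry thus grows by a factor of at most $(1-\LL/n)^{-1}\leq2^{2\LL/n}$. Consequently, for surviving symbols, (\ref{eq:key}) holds for $\tilde p_u,\tilde q_u$ with $g(\lambda)$ replaced by $g(\lambda)-2\LL/n$. Both logarithms in it now lie between $0$ and $\log n$.

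\subsubsection{Encoding}
Message $m_j$ is represented by the point $(m_j-1)/K_j$. Each node keeps a half-open interval, which is initially $\{z:0\leq z<1\}$. In state $u$, Node~1 cuts its interval into consecutive half-open pieces of relative lengths $\tilde p_u(x)$, $x\in\mathcal{X}_u$. It sends the label $x$ of the piece that contains its point, and keeps that piece. Node~2 does the same with $\tilde q_u$. The energy constraints are met, and pruned symbols are never sent.

The $n$ channel uses are divided into $N$ blocks of lengths $k_t\leq k$, and the weights are constant within a block. Suppose that block $t$ multiplies the length of the interval of Node~$j$ by $2^{-r_{j,t}}$. Define the deficits
\[
z_{j,t}=k_tR_j-r_{j,t},\qquad E_{j,t}=\sum_{l=1}^{t}z_{j,l},
\]
with $E_{j,0}=0$. Let $\Phi_t=e^{\eta E_{1,t}}+e^{\eta E_{2,t}}$. Block $t$ uses the pruned policy for the positive weights
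\begin{equation}
\lambda_{j,t}=e^{\eta E_{j,t-1}}/\Phi_{t-1},\quad j=1,2.
\end{equation}
By induction, the weights and both intervals are functions of $u_1$ and of the transcript. They are therefore known to both nodes.

\subsubsection{Decoding}
Each node outputs a message whose point lies in the final interval of the other node. The true message always qualifies. It remains to show that no other one does.

\subsubsection{Analysis}
Fix any messages and any initial state. Sum the pruned form of (\ref{eq:key}) over block $t$. The terms in $V$ telescope to a quantity of absolute value at most $\UU\log(\LL+1)$. Since $\lambda_1R_1+\lambda_2R_2\leq g(\lambda)$ for all weights, we obtain
\begin{equation}
\lambda_{1,t}z_{1,t}+\lambda_{2,t}z_{2,t}\leq c.
\label{eq:block}
\end{equation}
Also $|z_{j,t}|\leq G$, because $0\leq R_j\leq\log(\LL+1)\leq\log n$ and $0\leq r_{j,t}\leq G$. Therefore
\begin{align*}
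\frac{\Phi_t}{\Phi_{t-1}}&=\sum_{j=1}^2\lambda_{j,t}e^{\eta z_{j,t}}
\overset{(a)}{\leq}1+\eta\sum_{j=1}^2\lambda_{j,t}z_{j,t}+\eta^2G^2\\
&\overset{(b)}{\leq}e^{\eta c+1/N},
\end{align*}
where (\emph{a}) uses $e^z\leq1+z+z^2$ for $|z|\leq1$, and (\emph{b}) uses (\ref{eq:block}) and $\eta^2G^2=1/N$. Since $\Phi_0=2$, it follows that
\[
E_{j,N}\leq Nc+(1+\ln2)/\eta\leq\Delta_n .
\]
The final interval of Node~$j$ thus has length at most $2^{-nR_j+\Delta_n}$. If $K_j\geq2$, this is at most $1/K_j$ by (\ref{eq:sizes}), and a half-open interval of that length contains at most one message point. If $K_j=1$, there is nothing to decode. Hence the code is zero-error.

Finally, by discarding messages, we see that the rates $\max\{R_j-\epsilon,0\}$ are achievable for every $\epsilon>0$. So $(R_1,R_2)\in\mathcal{C}(\UU,\LL)$.

\section{Proof of Proposition \ref{prop:conv}}
\label{app:conv}

Fix a zero-error code and an initial state, and take $V$ from Lemma~\ref{lem:bellman}(b). Given a transcript $(x^i,y^i)$, let $\mathcal{M}_{1,i}$ be the set of messages for which Node~1 sends $x^i$ when it receives $y^{i-1}$. Define $\mathcal{M}_{2,i}$ symmetrically. By induction on $i$, the message pairs that produce this transcript are exactly those in $\mathcal{M}_{1,i}\times\mathcal{M}_{2,i}$.

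We build a transcript for which both sets remain nonempty, starting from $\mathcal{M}_{j,0}=[1,K_j]$. Given its first $i-1$ pairs, let $p(x)$ be the fraction of $\mathcal{M}_{1,i-1}$ that is mapped to $x$ at time $i$. Define $q(y)$ likewise from $\mathcal{M}_{2,i-1}$. Choose $(x_i,y_i)$ by Lemma~\ref{lem:path}(a). Then
\begin{multline*}
\lambda_1\log\frac{|\mathcal{M}_{1,i-1}|}{|\mathcal{M}_{1,i}|}
+\lambda_2\log\frac{|\mathcal{M}_{2,i-1}|}{|\mathcal{M}_{2,i}|}\\
\leq g(\lambda)+V(u_i)-V(u_{i+1}).
\end{multline*}
If $\mathcal{M}_{1,n}$ had two elements, then Node~2, holding any message in $\mathcal{M}_{2,n}$, could not tell them apart. Hence $|\mathcal{M}_{1,n}|=1$, and likewise $|\mathcal{M}_{2,n}|=1$. Summing over $i\in[1,n]$ gives
\[
\lambda_1\log K_1+\lambda_2\log K_2\leq n\,g(\lambda)+V(u_1)-V(u_{n+1}).
\]
The last difference is at most $\UU\log(\LL+1)$.

\section{Proof of Proposition \ref{prop:binary}}
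\label{app:binary}

Let $V$ be concave, put $\delta_u=V(u)-V(u-1)$, and note that $F_j(d)=d+F_j(-d)$. We evaluate (\ref{eq:stair}).

At $u=0$ there is one staircase, and $\Gamma=V(0)+F_2(\delta_1)$. At $u=\UU$ there is again one, and $\Gamma=V(\UU)+F_1(-\delta_{\UU})$. At any other state there are two. The one through $(0,0)$ gives
\[
\Gamma=V(u)+F_1(-\delta_u)+F_2(\delta_{u+1}),
\]
and the one through $(1,1)$ gives
\[
\Gamma=V(u)+F_2(-\delta_u)+F_1(\delta_{u+1}).
\]
So, for concave $V$, the equation $TV=V+g$ is the system (\ref{eq:ends})--(\ref{eq:middle}). The first claim follows from Lemma~\ref{lem:bellman}.

For the sum-capacity, let $\lambda_1=\lambda_2=1$, and set
\[
\theta=\frac{\pi}{\UU+3},\quad s_k=\sin(k\theta),\quad w_u=s_{u+1}s_{u+2}.
\]
The function $V(u)=\log w_u$ is concave on $[0,\UU]$, since $\log\sin$ is concave on $(0,\pi)$. The two staircases now give the same value. As $w_{-1}=w_{\UU+1}=0$, we have for all $u\in[0,\UU]$, including the two ends,
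\begin{align*}
2^{(TV)(u)-V(u)}&=\Big(1+\frac{w_{u-1}}{w_u}\Big)\Big(1+\frac{w_{u+1}}{w_u}\Big)\\
&=\frac{s_u+s_{u+2}}{s_{u+2}}\cdot\frac{s_{u+1}+s_{u+3}}{s_{u+1}}=4\cos^2\theta,
\end{align*}
where we used $s_{k-1}+s_{k+1}=2s_k\cos\theta$. Lemma~\ref{lem:bellman}(a) and Theorem~\ref{thm:main} give (\ref{eq:sumcap}). The capacity region is convex and symmetric in the two nodes, so the maximum is attained at equal rates.

\section{Proof of Proposition \ref{prop:gap}}
\label{app:gap}

\subsubsection{Strict gap}
Take the $\lambda$-policy and its function $V$, with increments $\delta_u$. Let $\sigma_u(x,y)\geq0$ be the left side of (\ref{eq:key}) minus the right side. Since $\UU\geq2$, all four input pairs are allowed in state $1$, and
\[
\sigma_1(0,0)+\sigma_1(1,1)-\sigma_1(1,0)-\sigma_1(0,1)=\delta_1-\delta_2 .
\]
By (\ref{eq:ends})--(\ref{eq:middle}),
\[
F_2(\delta_1)\geq F_1(-\delta_1)+F_2(\delta_2)>F_2(\delta_2).
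\]
Thus $\delta_1>\delta_2$, and some $\sigma_1(x,y)$ is positive.

Now run the same policy with independent inputs. Its pmfs are strictly positive, so the solution $\mu$ of (\ref{eq:prodbalance}) is strictly positive. Let $(R_1,R_2)\in\mathcal{I}(\UU)$ meet (\ref{eq:rates}) with equality. By stationarity, the terms in $V$ average to zero, and
\begin{multline*}
\lambda_1R_1+\lambda_2R_2-g(\lambda)\\
=\sum_{u,x,y}\mu_u\,p_u(x)q_u(y)\,\sigma_u(x,y)>0.
\end{multline*}
This proves (i). In (ii), expansion (\ref{eq:asym0}) follows from (\ref{eq:sumcap}). To obtain (\ref{eq:asymav}), we bound $S_{\mathrm{av}}$ from both sides.

\subsubsection{Upper bound on $S_{\mathrm{av}}$}
As in Appendix~\ref{app:conv}, the message pairs that produce a given transcript form a product set. If that set has more than one element, at least half of its pairs lead to an error. A code with average error probability $\epsilon$ therefore has at least $(1-2\epsilon)K_1K_2$ transcripts.

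Feasible transcripts are counted by the powers of the tridiagonal matrix with diagonal $(1,2,\dots,2,1)$ and ones next to the diagonal. This matrix has the positive eigenvector $\sin\frac{(u+1/2)\pi}{\UU+1}$, $u\in[0,\UU]$, with eigenvalue $2+2\cos\frac{\pi}{\UU+1}$. The growth rate is thus (\ref{eq:count}), and
\[
S_{\mathrm{av}}(\UU)\leq\bar S(\UU)=2-\frac{\pi^2}{4\UU^2\ln2}+O(\UU^{-3}).
\]

\subsubsection{Lower bound on $S_{\mathrm{av}}$}
Let $\UU\geq3$ and $\omega=\pi/(\UU-1)$. For $u\in[1,\UU-1]$, put $\xi_u=(u-\frac12)\omega$ and
\[
t_u=\tan\frac{\omega}{2}\,\cot\xi_u,\qquad q_u=1-p_u=\frac{1+t_u}{2}.
\]
Equivalently,
\[
q_u=\frac{\sin(u\omega)}{2\cos\frac{\omega}{2}\sin\xi_u},\qquad
p_u=\frac{\sin((u-1)\omega)}{2\cos\frac{\omega}{2}\sin\xi_u}.
\]
Set also $q_0=p_{\UU}=1/2$. With independent inputs, a state $u\in[1,\UU-1]$ moves up with probability $q_u^2$ and down with probability $p_u^2$. Since $p_1=q_{\UU-1}=0$, these states form the only recurrent class. By (\ref{eq:prodbalance}), the unique stationary pmf is $\mu_u=\frac{2}{\UU-1}\sin^2\xi_u$ on this class.

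This policy is a limit of policies allowed in $\mathcal{I}(\UU)$, and their stationary pmfs converge to $\mu$ by uniqueness. Hence $S_{\mathrm{av}}(\UU)\geq2\sum_{u=1}^{\UU-1}\mu_uH(q_u)$.

We have $\sum_u\cos^2\xi_u=(\UU-1)/2$. Also $\sum_u\sin^{-2}\xi_u=O(\UU^2)$, because $\sin\xi\geq\frac2\pi\min\{\xi,\pi-\xi\}$. It follows that
\[
\sum_u\mu_ut_u^2=\tan^2\frac{\omega}{2},\qquad\sum_u\mu_ut_u^4=O(\UU^{-3}).
\]
For $|t|\leq1$,
\[
1-H\Big(\frac{1+t}{2}\Big)=\sum_{k\geq1}\frac{t^{2k}}{2k(2k-1)\ln2}\leq\frac{t^2}{2\ln2}+t^4,
\]
since the coefficients of the series sum to one. Therefore
\[
S_{\mathrm{av}}(\UU)\geq2-\frac{\tan^2(\omega/2)}{\ln2}-O(\UU^{-3}).
\]
As $\tan^2(\omega/2)=\pi^2/(4\UU^2)+O(\UU^{-3})$, this matches the upper bound and proves (\ref{eq:asymav}).

\end{document}
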